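# A short proof of the convergence of stochastic learning with binary synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senn and Fusi formulated a convergence theorem for a recurrent network of $N$ neurons whose binary synapses switch at random whenever the response of a neuron is inadequate. It assumes that every component of the patterns can be linearly separated, with a fixed margin, on the basis of the other components, and that the threshold scale and the learning rate are small and fixed. It asserts that, with probability $1-O(1/N)$, the number of updates per neuron stays below an explicit bound independent of $N$. We give a short proof of this theorem, with its original constants and with no assumption on the number of patterns. The proof uses one expansion of a square, union bounds, and Hoeffding's inequality. It admits a wider range of parameters and makes the failure probability exponentially small in $N$, for all neurons together. If separability is assumed for one output neuron only, that neuron still converges for up to $e^{cN}$ patterns, with $c>0$ depending on the parameters. An example shows that in this case some restriction on the number of patterns is necessary.

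## I. INTRODUCTION

The perceptron convergence theorem [1,2] rests on the fact that each correction brings the weights closer to a solution. A synapse with only two states cannot make the small corrections this argument requires. It can, however, switch with a small probability [3,4], so that its expected strength changes slowly. Senn and Fusi [5] combined such stochastic transitions with global inhibition and with the perceptron's rule of learning only from errors. Their theorem states that a large network then learns any componentwise separable set of patterns with high probability.

The corresponding result for bounded analog synapses is due to the same authors [6,7]. The passage to binary synapses is the hard part. Whether an update takes place depends on all the synapses of a neuron, so the synapses become correlated. An earlier drift argument [8] is shown in Appendix A of [5] to be insufficient. The proof in [5] groups typical trajectories by their update times and follows the conditional mean of each group. It then has to estimate the covariances created by the conditioning and the length of the conditional mean step. We know of no other proof. Other approaches to learning with discrete weights, such as [9,10], give each synapse a hidden variable and thus concern different dynamics.

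Here we avoid conditioning altogether. We prescribe a sequence of updates and apply it whether or not the neuron needs it. The synapses are then independent, and the probability that the real process follows this sequence is easily shown to be exponentially small if the sequence is long. It remains to count the sequences, and hence the patterns. The theorem places no limit on their number, but its separability hypothesis turns out to imply one.

The ingredients have well-known sources. The quadratic potential is the classical one [1,2], and the choice of its center and the separation of learning from forgetting are taken from [5,7]. A union bound over the examples that could have caused the updates is the standard device of sample compression [11]. Recovering many linear forms from a few sampled coordinates is the idea behind Maurey's empirical method [12] and exhaustive sampling [13]. Our contribution is to combine them into a proof of this theorem. The only result used without proof is Hoeffding's inequality [14].

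Section II specifies the model. Section III states the theorem and outlines the argument, and Sec. IV compares it with the original one. Appendix A shows why the patterns must be counted. Appendix B contains the complete proof.

## II. MODEL

### A. Network model

The model is that of [5]. There are $N\ge2$ neurons, excitatory weights $J_{ij}\in\{0,1\}$ for $j\ne i$, and a global inhibitory weight $g\in(0,1)$. We put $\bar g=\min\{g,1-g\}$. A pattern $\xi\in\{0,1\}^N$ produces in neuron $i$ the current

$$h_i=\frac1N\sum_{j\ne i}(J_{ij}-g)\,\xi_j .$$

Given a threshold $\theta_o$ and a learning margin $\delta_o\ge0$, neuron $i$ has *learned* $\xi$ if

$$h_i>\theta_o+\delta_o\quad\text{in case }\xi_i=1,\qquad h_i<\theta_o-\delta_o\quad\text{in case }\xi_i=0. \tag{1}$$

### B. Stochastic learning rule

When $\xi$ is presented and (1) holds, the synapses onto neuron $i$ stay as they are. When (1) fails, the neuron undergoes an *update*,

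$$J_{ij}\ \longleftarrow\ J_{ij}+\zeta_j\,\xi_j\,(\xi_i-J_{ij}),\qquad j\ne i. \tag{2}$$

The $\zeta_j\in\{0,1\}$ are fresh independent random variables, equal to 1 with probability $q\in(0,1]$, the learning rate. Thus each synapse with an active input is set to the desired output $\xi_i$ with probability $q$. An update is counted even if no synapse changes.

### C. On-line learning scenario

Patterns from a set $\mathcal C$ of size $p$ are presented one at a time, in any order. The order may depend on the past of the process. We bound the total number of updates.

Such a bound implies convergence whenever each pattern is presented infinitely often: after the last update the weights are constant, and every pattern must satisfy (1). If the presentation consists of cycles through $\mathcal C$, a neuron with at most $n$ updates has learned all patterns after $n$ cycles.

## III. RESULTS

### A. Learning componentwise separable patterns

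Let $\epsilon>0$ and $\delta\ge0$. We call $\mathcal C$ *$(\epsilon+\delta)$-separable at neuron $i$* if there are a vector $S^{(i)}\in[-1,1]^N$ with $S^{(i)}_i=0$ and a number $\theta_i$ such that

$$(2\xi_i-1)\Big(\frac1N\,S^{(i)}\!\cdot\xi-\theta_i\Big)>\epsilon+\delta\qquad\text{for all }\xi\in\mathcal C. \tag{3}$$

The set is *componentwise* $(\epsilon+\delta)$-separable if this holds at every neuron. For a scaling factor $\varrho>0$, neuron $i$ uses the threshold $\theta_o=\varrho\theta_i$ and the margin $\delta_o=\varrho\delta$. We abbreviate

$$\gamma=\varrho\epsilon,\qquad n_*=\frac{2(1+\varrho)^2}{q\bar g\gamma},\qquad n_o=\frac{8}{q\bar g\gamma^2},$$

$$P_N=N\Big[4(2N)^{2/\epsilon^2}\Big]^{n_*+1}e^{-\gamma^2N/2}.$$

**Theorem.** *Let $\mathcal C\subseteq\{0,1\}^N$ be any componentwise $(\epsilon+\delta)$-separable set. The following statements hold for all initial weights and every order of presentation.*

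*(a) If $\varrho\le\epsilon\bar g/2$ and $q\le\gamma\bar g/4$, then with probability at least $1-P_N$ no neuron is updated more than $n_*$ times.*

*(b) If $\varrho\le\epsilon\bar g/16$ and $q\le(\gamma^2\bar g/8)^2$, then with probability at least $1-P_N$ no neuron is updated more than $n_o$ times.*

For fixed $\epsilon,g,\varrho,q$, the quantity $P_N$ is at most a polynomial in $N$ times $e^{-\gamma^2N/2}$. In particular it is $O(1/N)$, uniformly in $\mathcal C$. Part (b) is therefore the theorem of [5], with a stronger probability bound. Part (a) allows learning rates of order $\gamma$ instead of $\gamma^4$, and for small $\gamma$ it saves a factor of order $1/\gamma$ in the number of updates.

The theorem is deduced from a statement about one neuron, which also covers the feedforward perceptron.

**Proposition.** *Let $\mathcal C$ consist of $p$ patterns and be $(\epsilon+\delta)$-separable at neuron $i$. If $\varrho\le\epsilon\bar g/2$ and $q\le\gamma\bar g/4$, then for all initial weights and every order of presentation*

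$$\mathcal P\{\text{neuron } i\text{ is updated more than }n_*\text{ times}\}\le p^{\,n_*+1}e^{-\gamma^2N/2}. \tag{4}$$

### B. Outline of the proof

#### 1. Prescribed updates

Fix a list of $n>n_*$ patterns and apply (2) for each of them in turn, ignoring (1). The synapses evolve independently, and their means follow an analog learning rule. By the usual perceptron argument, the mean weights must classify some pattern on the list with $\gamma/2$ to spare when its turn comes.

#### 2. Return to the real process

The list can be the true sequence of updates only if the binary weights fail on that same pattern. This requires a sum of independent terms to deviate from its mean by $\gamma/2$, which has probability at most $e^{-\gamma^2N/2}$. There are $p^n$ lists, and (4) follows.

#### 3. Number of patterns

Under componentwise separability, a pattern is determined by $N$ averages, each of which is needed only to accuracy $\epsilon$. A random sample of $O(\epsilon^{-2}\ln N)$ components estimates all of them at once. Hence $p$ is at most polynomial in $N$, and the exponential factor in (4) dominates.

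## IV. DISCUSSION

### A. Comparison with the original argument

The means used here are unconditional. Each component of a mean step is at most $q$ in absolute value, which replaces the analysis of equivalent updates in Appendices B7 and B8 of [5]. There is no covariance term as in Eq. (B10) of [5], and no notion of a typical trajectory. The two cases in which forgetting helps or hinders learning are covered by one completion of a square.

Like the original theorem, our result concerns large networks. The bound (4) is informative only when $N>2(n_*+1)\gamma^{-2}\ln p$, so it does not account for the convergence seen in the small simulations of [5].

### B. How many patterns can be learned

For a single neuron satisfying the hypotheses of the Proposition, put $c=\gamma^2/[4(n_*+1)]$. Then (4) gives a failure probability of at most $e^{-\gamma^2N/4}$ for every set with $p\le e^{cN}$. Appendix A shows that convergence can fail for a larger exponential number of patterns.

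Componentwise separability is far more restrictive. It even bounds $p$ independently of $N$ (see the remark in Appendix B4). An "arbitrarily large" set in the theorem of [5] therefore has a size controlled by the margin alone.

## APPENDIX A: SEPARABILITY AT ONE NEURON IS NOT ENOUGH

The argument in [5] fixes a neuron, uses (3) for that neuron only, and arrives at a failure bound that does not involve $p$. The following example shows that no such bound can hold in that generality.

Let $N$ be a multiple of 4 and fix $i$. Take $g=\theta_i=1/2$, $\delta=0$, $\epsilon=1/8$, and any $\varrho<1/4$. This includes all scaling factors allowed above. Let $\mathcal C$ consist of the all-ones pattern and of all patterns with $\xi_i=0$ and exactly $N/4$ active components. Condition (3) holds at $i$ with $S_j^{(i)}=1$ for $j\ne i$, because $(N-1)/N>5/8$ and $1/4<3/8$. The threshold $\theta_o=\varrho/2$ lies strictly between $0$ and $1/8$.

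Suppose that at least $N/4$ of the weights $J_{ij}$ equal 1. Then some pattern with $\xi_i=0$ is supported on these synapses, and it gives $h_i=1/8>\theta_o$. If fewer than $N/4$ weights equal 1, the all-ones pattern gives $h_i<0<\theta_o$. So no binary weights satisfy (1) on all of $\mathcal C$, and every cycle through $\mathcal C$ causes an update.

This set is not componentwise separable, so the example does not contradict the theorem. It shows that a proof must use either the other neurons or a bound on $p$.

## APPENDIX B: PROOF OF THE THEOREM

We use Hoeffding's inequality [14, Theorem 2] in the following form. If $X$ is a sum of $s$ independent random variables, each confined to an interval of length $L$, then for $a>0$ each of the events $X\ge\langle X\rangle+a$ and $X\le\langle X\rangle-a$ has probability at most $\exp[-2a^2/(sL^2)]$.

### 1. Prescribed updates

In subsections 1–3 we assume the hypotheses of the Proposition. We drop the index $i$ from $J_{ij}$, $S^{(i)}$ and $\theta_i$, and all sums run over $j\neq i$. For a real weight vector $w$ define

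$$D(w,\xi)=(2\xi_i-1)\Big(\frac1N\sum_j(w_j-g)\xi_j-\varrho\theta\Big)-\varrho\delta .$$

This function is affine in $w$. By (1), the pattern $\xi$ causes an update exactly when $D(J,\xi)\le0$. By (3), the target vector $T_j=g+\varrho S_j$ satisfies

$$D(T,\xi)>\gamma\qquad\text{for all }\xi\in\mathcal C. \tag{B1}$$

Draw independent Bernoulli($q$) variables $\zeta_j^k$, $k=1,2,\dots$, in advance, and let the neuron use $\zeta^k$ at its $k$th update. Each update still receives fresh variables, so the law of the process is unchanged.

Let $n=\lfloor n_*\rfloor+1$, and fix a list $u=(\xi^1,\dots,\xi^n)\in\mathcal C^n$. Starting from the initial weights $J^1$, define

$$J_j^{k+1}=J_j^k+\zeta_j^k\,\xi_j^k\,(\xi_i^k-J_j^k),\qquad k=1,\dots,n, \tag{B2}$$

without regard to (1). Since $u$ is fixed, $J_j^k$ is a function of $\zeta_j^1,\dots,\zeta_j^{k-1}$ alone. The components of $J^k$ are therefore independent, and their means $m_j^k=\langle J_j^k\rangle\in[0,1]$ obey

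$$m_j^{k+1}=m_j^k+q\,\xi_j^k\,(\xi_i^k-m_j^k). \tag{B3}$$

### 2. The mean weights cannot keep failing

**Lemma 1.** *For every list $u\in\mathcal C^n$ there is a $k\le n$ with $D(m^k,\xi^k)>\gamma/2$.*

*Proof.* Let $V_k=N^{-1}\sum_j(m_j^k-T_j)^2$. Then $V_1\le(1+\varrho)^2$. Consider a step $k$ with $D(m^k,\xi^k)\le\gamma/2$. Omit the superscript $k$, and write $x=m-T$ and $y=\xi_i$. Expanding the square in (B3) gives

$$V_{k+1}-V_k\le\frac{2q}N\sum_j\xi_j\,x_j(y-m_j)+q^2 .$$

Since $m_j=g+\varrho S_j+x_j$ and $|S_j|\le1$,

$$x_j(y-m_j)=(y-g)x_j-x_j(x_j+\varrho S_j)\le(y-g)x_j+\frac{\varrho^2}4 .$$

Moreover $y-g=(2y-1)|y-g|$ and $|y-g|\ge\bar g$, so (B1) yields

$$\frac{y-g}N\sum_j\xi_jx_j=|y-g|\,\big[D(m,\xi)-D(T,\xi)\big]\le-\frac{\bar g\gamma}2 .$$

The hypotheses on $\varrho$ and $q$ say that $\varrho^2/2\le\bar g\gamma/4$ and $q\le\bar g\gamma/4$. Hence

$$V_{k+1}-V_k\le q\Big(-\bar g\gamma+\frac{\varrho^2}2+q\Big)\le-\frac{q\bar g\gamma}2 .$$

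If all $n>n_*$ steps were of this kind, we would have $V_{n+1}\le(1+\varrho)^2-nq\bar g\gamma/2<0$, which is impossible. ∎

### 3. Every long list is unlikely

For a fixed list $u$, take the first index $k$ given by Lemma 1. This index is not random. The variable $D(J^k,\xi^k)$ has mean $D(m^k,\xi^k)>\gamma/2$. Up to a constant it is a sum of $N-1$ independent terms, each in an interval of length $1/N$. Hoeffding's inequality gives

$$\mathcal P\{D(J^k,\xi^k)\le0\}\le e^{-\gamma^2N/2}. \tag{B4}$$

Now suppose that the first $n$ updates of the real process are caused by $\xi^1,\dots,\xi^n$, in this order. The real weights change only at updates, and they use the same variables $\zeta$ as (B2). So just before the $k$th update they equal $J^k$. As this update does take place, $D(J^k,\xi^k)\le0$.

The event that $u$ lists the first $n$ updates is thus contained in the event in (B4). If there are more than $n_*$ updates, one of the $p^n$ lists describes the first $n$ of them. Summing (B4) over the lists proves the Proposition. ∎

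### 4. Componentwise separable sets are small

**Lemma 2.** *If $\mathcal C$ is componentwise $(\epsilon+\delta)$-separable, then $p\le4(2N)^{2/\epsilon^2}$.*

*Proof.* Let $r=\lceil2\epsilon^{-2}\ln(2N)\rceil$, and draw $j_1,\dots,j_r$ independently and uniformly from $\{1,\dots,N\}$. From the $r$ bits $\xi_{j_1},\dots,\xi_{j_r}$ of a pattern $\xi\in\mathcal C$, guess that $\xi_i=1$ if

$$\frac1r\sum_{l=1}^rS^{(i)}_{j_l}\xi_{j_l}>\theta_i ,$$

and that $\xi_i=0$ otherwise. The summands are independent, lie in $[-1,1]$, and have mean $S^{(i)}\!\cdot\xi/N$. By (3) and Hoeffding's inequality, the guess is wrong with probability at most $e^{-r\epsilon^2/2}\le1/(2N)$.

Each pattern is therefore recovered in all $N$ components with probability at least $1/2$. Consequently some choice of $j_1,\dots,j_r$ recovers at least $p/2$ patterns. These patterns have distinct strings of $r$ bits, so $p\le2^{r+1}\le4(2N)^{2/\epsilon^2}$. ∎

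Inserting Lemma 2 into (4) and summing over the $N$ neurons proves part (a). ∎

*Remark (not needed for the theorem).* Suppose $p\ge2$. By (3), distinct patterns differ in more than $2\epsilon N$ components, and so $\epsilon<1/2$. Repeat the argument with $r=\lceil2\epsilon^{-2}\ln(2/\epsilon)\rceil$. Each guess is now wrong with probability at most $\epsilon/2$. By Markov's inequality, some choice of indices recovers at least half of the patterns with at most $\epsilon N$ errors each. These patterns again have distinct bit strings, so $p\le2^{r+1}$, independently of $N$.

### 5. The original constants

Assume the hypotheses of part (b). Since $\bar g\le1/2$, we have $\varrho^2\le\gamma\bar g/16\le\gamma/32$.

If $\gamma\le2$, then $\varrho\le1/4$ and $q\le\gamma^4\bar g^2/64\le\gamma\bar g/16$. Part (a) applies, and

$$n_*\le\frac{25}{8\,q\bar g\gamma}\le\frac{25}{4\,q\bar g\gamma^2}<n_o .$$

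In the degenerate case $\gamma>2$ we have $\varrho<\gamma/8$, and so $1+\varrho<\gamma$. Every binary vector $J$ satisfies $|J_j-T_j|\le1+\varrho$. By (B1), which uses only (3), we get $D(J,\xi)>\gamma-(1+\varrho)>0$ for all $\xi\in\mathcal C$, and no update ever occurs. This proves part (b). ∎

---

[1] H. D. Block, Rev. Mod. Phys. **34**, 123 (1962).

[2] A. B. J. Novikoff, in *Proceedings of the Symposium on the Mathematical Theory of Automata* (Polytechnic Institute of Brooklyn, 1962), Vol. 12, p. 615.

[3] M. Tsodyks, Mod. Phys. Lett. B **4**, 713 (1990).

[4] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[5] W. Senn and S. Fusi, Phys. Rev. E **71**, 061907 (2005).

[6] W. Senn and S. Fusi, Neurocomputing **58–60**, 321 (2004).

[7] W. Senn and S. Fusi, Neural Comput. **17**, 2106 (2005).

[8] S. Venkatesh, J. Comput. Syst. Sci. **46**, 198 (1993).

[9] C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina, Proc. Natl. Acad. Sci. USA **104**, 11079 (2007), arXiv:0707.1295.

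[10] A. Eamaz, *What Does Straight-Through SGD Converge To? Rounded Activations and Quantized Weights*, arXiv:2612.41547.

[11] N. Littlestone and M. Warmuth, *Relating Data Compression and Learnability*, manuscript (University of California, Santa Cruz, 1986); S. Floyd and M. Warmuth, Mach. Learn. **21**, 269 (1995).

[12] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981 (École Polytechnique, Palaiseau), exposé 5.

[13] S. Arora, D. Karger, and M. Karpinski, J. Comput. Syst. Sci. **58**, 193 (1999).

[14] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).
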